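# How Many Boundary Sums Does Laplace's Equation Need? Near-Tight Bounds for Dirichlet and Slip Walls

Claude

*Autonomous unpublished manuscript*

## Abstract

Slice-attention surrogates such as ISLA summarize a boundary by a fixed number of sums over its cells. We determine, up to logarithmic factors, how many bits such sums must carry to predict a solution of Laplace's equation to a small fixed accuracy at a point away from the walls. The walls lie in a fixed three-dimensional duct and consist of grid squares of side $h$, with total area at most $A$, where $6\le A\le 1/(h\log_2^2(1/h))$. The model may have any depth and any pointwise maps. With Dirichlet walls, the cost is of order $1$ for most geometries of any distribution and $1/h$ for all geometries. With slip walls (potential flow), the two costs are $A/h$ and $A/h^2$. The Dirichlet upper bounds are attained by one layer of measure-weighted softmax heads whose scores come from Brownian paths. They hold for Lipschitz data on every boundary made of well-shaped triangles of size at least $h$. The lower bounds constrain both the size of ISLA at finite precision and its token budget.

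## 1 Introduction

Many PDE surrogates reach large meshes by never letting two cells interact directly. In ISLA (Sharpe, 2026), a boundary cell updates its state from its own features and from weighted sums over all cells. A query point then reads more sums of the same kind. One configuration serves every resolution, so the cost is linear in the number $N$ of cells. With every cell a token and the exact boundary read, Sharpe proves that the output has the physical invariances and converges as the mesh of a given surface is refined.

These guarantees leave open whether a fixed number of sums can be accurate on all the shapes that a mesh can describe. Area is a poor guide here. On a mesh of size $h$, plates of total area $h$ can change a harmonic function by a constant, and so can holes of total area $h$ in a sealed wall. On the other hand, one softmax can search all cells at once.

We settle the question, up to logarithms, for Laplace's equation, the basic case of the linear theory that motivates ISLA. For walls of total area $A$, so that $N=A/h^2$, the sums must carry the following numbers of bits.

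| Wall condition | Most geometries (hardest distribution) | Every geometry |
|---|---|---|
| Dirichlet | $1$ | $1/h$ |
| Slip | $A/h$ | $A/h^2$ |

Accuracy on every geometry costs a factor $1/h$, and slip costs a factor $A/h$.

**Contributions.** First, we construct a softmax layer that solves the Dirichlet problem with a number of random heads that does not depend on the mesh. Second, we show that about $1/h$ fixed heads serve all boundaries at once, although the grid supports $2^{\Theta(h^{-3})}$ of them. Third, we prove matching lower bounds and matching slip-wall algorithms, and we apply the lower bounds to ISLA.

## 2 What a Sum over the Boundary Can See

**Setting.** The duct is $\Omega=(-1,2)\times(0,1)^2$, with inlet $x_1=-1$ and outlet $x_1=2$. Let $h=2^{-\Lambda}$ for an integer $\Lambda$. A *cell* is a closed $h\times h$ face of the grid $h\mathbb Z^3$ that lies in $[0,1]^3$ and not in $\partial\Omega$. A *geometry* $\Gamma$ is a set of at most $N=\lfloor A/h^2\rfloor$ cells, identified with their union. The query point is $x_q=(\tfrac74,\tfrac12,\tfrac12)$. The letters $c,C$ denote positive absolute constants.

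**Two model problems.** In both problems the task is to predict $u(x_q)$.

- With *Dirichlet walls*, $u$ is harmonic in $\Omega\setminus\Gamma$ and equals $g(x)=\operatorname{dist}(x,\partial\Omega)$ on $\Gamma\cup\partial\Omega$.
- With *slip walls*, $u$ minimizes $E(v)=\int_{\Omega\setminus\Gamma}|\nabla v|^2$ over *admissible* $v$: functions in $H^1(\Omega\setminus\Gamma)$ equal to $1$ at the inlet and $0$ at the outlet.

The second problem is potential flow with no flux through $\Gamma$ or the sides of the duct. Its solution is unique on the component that contains $x_q$.

**Pooling models.** A *pool of $b$ bits* consists of a commutative monoid with at most $2^b$ elements and a map $\varphi$ from cells to that monoid. It returns $\bigoplus_{f\in\Gamma}\varphi(f)$. Exact sums of fixed-point numbers are pools, and so are minima and maxima.

A *pooling model* performs a sequence of pools, each chosen as an arbitrary function of the earlier results, and then outputs a number. Its *cost* is the largest total number of bits that it pools. All other computation is free. Bits must be counted because one exact real sum could encode the whole geometry.

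**Two costs.** Fix a tolerance $\varepsilon$.

- $\mathcal C_{\rm all}$ is the least cost of a model with error at most $\varepsilon$ on every geometry.
- $\mathcal C_{\rm avg}$ is the least $D$ such that, for every distribution of geometries, some model of cost at most $D$ has error at most $\varepsilon$ with probability at least $2/3$.

The second describes a model fitted to its data. By the minimax principle (Yao, 1977), it is also the least cost of a random model that succeeds with probability at least $2/3$ on each geometry.

## 3 Brownian Slices

### 3.1 One Head per Path

The Dirichlet construction needs no grid geometry. Call a closed set $\bar\Gamma$ with $\partial\Omega\subset\bar\Gamma\subset\bar\Omega$ *$h$-thick* if it is a union of flat triangles with sides at least $h$ and angles at least $20^\circ$. Its area and topology are unrestricted.

Fix a radius $r$. Let $\mathcal Z$ be the points of $\frac r2\mathbb Z^3$ within distance $r/2$ of $\bar\Omega$, and let $z(y)$ be a nearest such point to $y$. Write $\mathbb B(z,r)$ for a closed ball.

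Run a Brownian path from a point $x\in\Omega$, ignoring the boundary. Rank the points $z\in\mathcal Z$ by the time at which the path first meets $\mathbb B(z,r)$. Break ties in a fixed order and put unvisited balls last. The *Brownian score* $s(y)$ is the rank of $z(y)$. It does not depend on the boundary.

Given tokens $y_i\in\bar\Gamma$ with positive weights $w_i$ that sum to one, $M$ scores define the layer

$$
\hat u=\frac1M\sum_{j=1}^M\frac{\sum_i w_i\,e^{-\lambda s_j(y_i)}\,g(y_i)}{\sum_i w_i\,e^{-\lambda s_j(y_i)}}.\tag{1}
$$

Each term is a measure-weighted softmax of the kind that ISLA uses. For large $\lambda$ it returns the datum near the place where its path first meets the boundary.

### 3.2 One Round per Slip Wall

A path reflects at a slip wall, so it cannot be drawn before the walls are known. We reveal them as needed. The model simulates a random walk using only the walls found so far. One pool returns the first true wall that this trajectory crosses, and the model adds that wall and simulates again. The number of rounds is at most one more than the number of cells that the true walk touches.

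## 4 Guarantees

All proofs are in Appendix A.

**Theorem 1 (Cost of pooling).** *There are absolute constants $\varepsilon_0,h_0>0$ such that the following bounds hold for $0<\varepsilon\le\varepsilon_0$, $h\le h_0$, and $6\le A\le1/(h\Lambda^2)$. Here $C_\varepsilon$ is polynomial in $1/\varepsilon$.*

*(i) For Dirichlet walls,*

$$
\mathcal C_{\rm avg}\le C_\varepsilon\Lambda,\qquad c\,\frac{\Lambda}{h}\le\mathcal C_{\rm all}\le C_\varepsilon\frac{\Lambda^2}{h}.
$$

*(ii) For slip walls,*

$$
c\,\frac Ah\le\mathcal C_{\rm avg}\le C_\varepsilon\frac{A\Lambda}{h},\qquad c\,\frac A{h^2}\le\mathcal C_{\rm all}\le C\,\frac{A\Lambda}{h^2}.
$$

The whole grid has area about $3/h$, so the upper limit on $A$ omits only a logarithmic range. The Dirichlet upper bounds follow from a more general statement.

**Theorem 2 (One softmax layer).** *There is an absolute constant $\gamma$ such that, for $\varepsilon,h\in(0,\frac12]$ and $x\in\Omega$, some radius $r\ge\varepsilon^\gamma h$ has the following property. Consider any $h$-thick $\bar\Gamma$, any $1$-Lipschitz $g$, any tokens that are $r/2$-dense in $\bar\Gamma$, and any $\lambda\ge\ln(C/(\varepsilon\min_iw_i))$. Let $u$ be harmonic in $\Omega\setminus\bar\Gamma$ and equal to $g$ on $\bar\Gamma$.*

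*(i) With $M=\lceil C\varepsilon^{-2}\rceil$ independent Brownian scores, each such input has $|\hat u-u(x)|\le\varepsilon$ with probability at least $2/3$.*

*(ii) One fixed list of $M\le\varepsilon^{-\gamma}h^{-1}\log_2(1/h)$ scores gives $|\hat u-u(x)|\le\varepsilon$ for all such inputs simultaneously.*

The proof of (ii) rests on the boundedness of Newtonian capacity. A piece of boundary that is not yet shielded adds capacity of order $h$. Hence about $1/h$ pieces shield all the others, and only those pieces enter the union bound.

Elongated cells make slip walls harder still.

**Proposition 1 (Stretched cells).** *Suppose that cells are $h\times1$ grid strips parallel to the $x_2$ axis, and that a geometry has at most $N=6/h$ of them. For $\varepsilon\le\varepsilon_0$ and $h\le h_0$, slip walls have $\mathcal C_{\rm avg}\ge cN/\log^2N$.*

**Consequences for ISLA.** Mesh the duct on the same grid, and give each wall cell two tokens with opposite normals.

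**Corollary 1.** *Let $\mathcal C$ be one of the three lower bounds of Theorem 1. Suppose that ISLA has the corresponding accuracy, on every geometry or on a hardest distribution.*

*(i) Let every cell be a token, let the boundary read be exact, and let summands be $b$-bit fixed-point numbers that are added exactly. Then $R$ blocks with $M$ slices and width $H$ satisfy $RMH\ge c\,\mathcal C/(b+\Lambda)$.*

*(ii) A token budget $B$ satisfies $B\ge c\,\mathcal C/\Lambda^2$, for every network size and opening angle, even in exact arithmetic.*

The slice operations of ISLA take time of order $N\cdot RMH$. For slip walls of bounded area at fixed precision, clause (i) makes this at least $cN^{3/2}/\log N$ on a hardest distribution. Accuracy on every geometry makes it at least $cN^2/\log N$.

## 5 Hard Geometries

**Scattered or clumped plates.** Place about $1/h$ Dirichlet cells in the duct. If they are scattered, a Brownian path hits one with constant probability. If they form square clumps of $k$ cells, that probability is $O(k^{-1/2})$. A model that is accurate on every geometry must detect the clumping wherever it occurs.

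**A heat exchanger.** Let $P$ be the largest power of two with $6P\le A$, and put $w=1/(2P)$. The planes $x_3=jw$ cut $[0,1]^3$ into $2P$ channels, numbered from the bottom.

- Close the odd channels at $x_1=1$ and the even channels at $x_1=0$.
- Put a full wall between each even channel and the odd channel above it.
- In the lowest layer of $h$-cubes of each even channel, make every vertical face a wall. We call these cubes *valves*. Each has an optional lower lid and an optional upper lid.

The total area is at most $5P+1\le A$. A valve is *open* if both lids are missing, and fluid can pass from inlet to outlet only through open valves. Of the $P/h^2$ valves, about $1/h$ well-spread open ones already carry a constant flux. The model must therefore detect a coincidence that occurs at one valve in $P/h$.

## 6 Related Work

Averages and pointwise maps are universal on compact input sets (Lanthaler et al., 2023), and Wen and Mishra (2026) place slice attention in that framework. Kumar et al. (2026) find that latent attention behaves as a low-pass filter. Lanthaler and Stuart (2023) bound parameter counts for broad classes of operators. Theorem 1 concerns one equation and allows unlimited parameters. To our knowledge, no earlier result determines the pooling cost of a PDE as a function of its wall condition.

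Set disjointness has been applied to attention by Sanford et al. (2023). Our deterministic bounds follow the coding argument of Alon et al. (1999). The hard geometries adapt two classical effects: crushed ice (Rauch and Taylor, 1975) and the Neumann sieve (Murat, 1985).

Theorem 2(i) combines the representation of Kakutani (1944) with min-wise hashing (Broder, 1997). Random-walk solvers (Muller, 1956; Sawhney et al., 2023) and the neural operator of He et al. (2026) also rest on harmonic measure. Sampling is a known way to sketch coverage functions (Badanidiyuru et al., 2012). A direct union bound over geometries would need order $N\Lambda$ paths, where Theorem 2(ii) needs order $\Lambda/h$.

Our fingerprints borrow the container idea of Kleitman and Winston (1982). Their closest relatives in potential theory are the enlargement of obstacles (Sznitman, 1998) and the extraction of small subsets of comparable capacity (Asselah and Schapira, 2023). We need a subset that also preserves the place of first contact, path by path.

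## 7 Limitations and Conclusion

**Limitations.** The upper bounds count pooled bits only. Their scores are tables in the duct's coordinates, and we do not show that a small network can learn them. The slip algorithm uses order $A/h$ rounds, and its cost at constant depth is open.

The lower bounds are asymptotic, use two-sided sheets with fine structure, and do not predict benchmark errors. They do not cover message passing between neighboring cells. We also leave no-slip viscous flow open: its wall condition is of Dirichlet type, but the scalar Brownian representation does not apply.

**Conclusion.** For Laplace's equation, the wall condition decides how far a summary by sums can go. Dirichlet walls can be compressed to a number of heads that does not depend on their area. Slip walls need polynomially many pooled bits on some distributions, and nearly a full description of the mesh in the worst case.

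## References

- Alon, N., Matias, Y., and Szegedy, M. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 1999.
- Asselah, A. and Schapira, B. Extracting subsets maximizing capacity and folding of random walks. *Ann. Sci. Éc. Norm. Supér.*, 2023.
- Badanidiyuru, A., Dobzinski, S., Fu, H., Kleinberg, R., Nisan, N., and Roughgarden, T. Sketching valuation functions. *SODA*, 2012.
- Broder, A. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.
- He, J., Wang, S., Sun, Y., and Zhu, B. Neural harmonic measure operator. arXiv:2609.35752, 2026.
- Kakutani, S. Two-dimensional Brownian motion and harmonic functions. *Proc. Imp. Acad. Tokyo*, 1944.
- Kalyanasundaram, B. and Schnitger, G. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 1992.
- Kleitman, D. and Winston, K. On the number of graphs without 4-cycles. *Discrete Math.*, 1982.
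- Kumar, A., et al. Read, write, relax: Why neural PDE surrogates need both global and local processing. arXiv:2608.21677, 2026.
- Lanthaler, S., Li, Z., and Stuart, A. Nonlocality and nonlinearity implies universality in operator learning. arXiv:2304.13221, 2023.
- Lanthaler, S. and Stuart, A. The parametric complexity of operator learning. arXiv:2306.15924, 2023.
- Lawler, G. *Intersections of Random Walks*. Birkhäuser, 1991.
- Muller, M. Some continuous Monte Carlo methods for the Dirichlet problem. *Ann. Math. Statist.*, 1956.
- Murat, F. The Neumann sieve. In *Nonlinear Variational Problems*. Pitman, 1985.
- Rauch, J. and Taylor, M. Potential and scattering theory on wildly perturbed domains. *J. Funct. Anal.*, 1975.
- Razborov, A. On the distributional complexity of disjointness. *Theoret. Comput. Sci.*, 1992.
- Sanford, C., Hsu, D., and Telgarsky, M. Representational strengths and limitations of transformers. *NeurIPS*, 2023.
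- Sawhney, R., Miller, B., Gkioulekas, I., and Crane, K. Walk on stars. *ACM Trans. Graph.*, 2023.
- Sharpe, P. ISLA: A coordinate-free, measure-weighted transformer for boundary-driven PDEs. arXiv:2611.17141, 2026.
- Sznitman, A.-S. *Brownian Motion, Obstacles and Random Media*. Springer, 1998.
- Wen, S. and Mishra, S. Does Transolver really need a Transformer? arXiv:2609.32525, 2026.
- Yao, A. Probabilistic computations: Toward a unified measure of complexity. *FOCS*, 1977.

---

**Appendix overview.** Sections A.1 to A.3 prove the upper bounds, Sections A.4 to A.6 the lower bounds, and Section A.7 the corollary.

## A Proofs

### A.1 A Few Balls Shield the Rest

For $S\subset\mathcal Z$, let $K_S=\bigcup_{z\in S}\mathbb B(z,r)$.

**Lemma 1 (Fingerprints).** *Let $\varepsilon\le\frac14$ and $r\le\varepsilon^2$. Every $S\subset\mathcal Z$ has a subset $F$ with $|F|\le C\varepsilon^{-7}/r$ such that, for all $y\in K_S$,*

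$$
\mathbb P_y\big(\text{Brownian motion hits }K_F\text{ before leaving }\mathbb B(y,\varepsilon)\big)\ge1-5\varepsilon.\tag{2}
$$

*Proof.* Partition $S$ by a grid of cubes of side $\varepsilon^2$. There are at most $C\varepsilon^{-6}$ parts. For each part $S'$, the set $K_{S'}$ lies in a ball of radius $2\varepsilon^2$. We treat one part at a time.

Normalize capacity by $\operatorname{cap}K=\inf\frac1{4\pi}\int_{\mathbb R^3}|\nabla v|^2$, over $v$ that are at least $1$ on $K$ and vanish at infinity. The capacity of a ball is then its radius. For $K_F$, the minimizer is the hitting probability $p_F(y)=\mathbb P_y(\text{hit }K_F)$.

The function $p_F$ is $3/r$-Lipschitz. Indeed, at distance $d>0$ from $K_F$, the nearest ball alone gives $1-p_F\le d/r$. The gradient estimate for nonnegative harmonic functions then gives $|\nabla p_F|\le3(1-p_F)/d\le3/r$.

Start with $F=\emptyset$. While some $z\in S'$ and $y\in\mathbb B(z,r)$ have $p_F(y)<1-\varepsilon$, replace $F$ by $F'=F\cup\{z\}$. The intersection $\mathbb B(y,\varepsilon r/6)\cap\mathbb B(z,r)$ contains a ball of radius $\varepsilon r/12$, on which $p_{F'}-p_F\ge\varepsilon/2$. Also, $p_{F'}-p_F$ vanishes on $K_F$, so it is orthogonal to $p_F$ in the energy inner product. Hence

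$$
\operatorname{cap}K_{F'}-\operatorname{cap}K_F=\frac1{4\pi}\int|\nabla(p_{F'}-p_F)|^2\ge\frac{\varepsilon^2}{4}\cdot\frac{\varepsilon r}{12}.
$$

Since $\operatorname{cap}K_{S'}\le2\varepsilon^2$, the process stops within $96/(\varepsilon r)$ steps. Then $p_F\ge1-\varepsilon$ on $K_{S'}$.

A path that starts at $y\in K_{S'}$ and leaves $\mathbb B(y,\varepsilon)$ is then at distance at least $\varepsilon/2$ from the center of the enclosing ball. It returns to that ball with probability at most $4\varepsilon$. This proves (2) on $K_{S'}$. Take the union of the sets $F$ over all parts. ∎

### A.2 Proof of Theorem 2

We prove an error bound $C\varepsilon$ for $\varepsilon\le\frac14$ and $\lambda\ge\ln(1/(\varepsilon\min_iw_i))$. Dividing $\varepsilon$ by a constant then gives the theorem.

Let $S=\{z(y_i)\}$. Since $|y-z(y)|<r/2$ and the tokens are $r/2$-dense, we have $\bar\Gamma\subset K_S$. Every point of $K_S$ is within $2r$ of $\bar\Gamma$. Let $\xi_S\in\bar\Omega$ be the point where a Brownian path from $x$ first meets $K_S$.

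**One head.** The tokens of least score lie within $2r$ of $\xi_S$. Scores are integers, so all other tokens together receive softmax weight at most $e^{-\lambda}/\min_iw_i\le\varepsilon$. The oscillation of $g$ on $\bar\Omega$ is below $4$. The head therefore returns $g(\xi_S)$ to within $2r+4\varepsilon$.

**Bias.** Let $y\in\bar\Gamma$ and $\rho\le h$. Shrinking a triangle that contains $y$ toward $y$ shows that $\bar\Gamma\cap\mathbb B(y,\rho)$ contains a flat disc of radius $c\rho$. By scaling, a path started in $\mathbb B(y,\rho)$ hits this disc before leaving $\mathbb B(y,2\rho)$ with probability at least $c$.

Apply this at $\rho=2r,4r,\dots$, using the strong Markov property. A path started within $2r$ of $y$ leaves $\mathbb B(y,\varepsilon h)$ without hitting $\bar\Gamma$ with probability at most $C(r/(\varepsilon h))^\beta$, for an absolute $\beta>0$. Choose

$$
r=\varepsilon^{\max(2,\,1+1/\beta)}h.
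$$

With probability at least $1-C\varepsilon$, the path from $x$ then hits $\bar\Gamma$ within $C\varepsilon$ of $\xi_S$. The value $u(x)$ is the mean of $g$ at that hitting point, so

$$
|\mathbb E\,g(\xi_S)-u(x)|\le C\varepsilon.\tag{3}
$$

Chebyshev's inequality now proves (i).

**Containers.** Let $F$ be the fingerprint of $S$ from Lemma 1. Let $\hat K_F$ be the union of all balls $\mathbb B(z,r)$, $z\in\mathcal Z$, at every point of which (2) holds. This set depends on $F$ alone, and

$$
K_F\subset K_S\subset\hat K_F.
$$

Let $\hat\xi_F$ be the first point of the path in $\hat K_F$. Call the path *bad for $F$* if it afterwards leaves $\mathbb B(\hat\xi_F,\varepsilon)$ before hitting $K_F$. This has probability at most $5\varepsilon$. If the path is not bad, the two inclusions give $|\xi_S-\hat\xi_F|\le\varepsilon$ for every $S$ with fingerprint $F$.

**Union bound.** For each fingerprint that occurs, consider the event "bad for $F$". Consider also the events $\{\hat\xi_F\in U\}$, where $U$ is a union of cubes of a fixed $\varepsilon$-grid on $\bar\Omega$. The total number of events is at most

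$$
(|\mathcal Z|+1)^{C\varepsilon^{-7}/r}\cdot2^{C\varepsilon^{-3}},\qquad |\mathcal Z|\le Cr^{-3}.
$$

By Hoeffding's inequality, some list of $M\le C\varepsilon^{-9}r^{-1}\log(1/r)$ paths has every empirical frequency within $\varepsilon$ of its probability.

For this list and every $1$-Lipschitz $g$, the empirical and true means of $g(\hat\xi_F)$ differ by at most $C\varepsilon$. At most a fraction $6\varepsilon$ of the paths are bad for $F$. Replacing $\hat\xi_F$ by $\xi_S$ therefore changes each mean by at most $C\varepsilon$. Together with (3), this proves (ii). ∎

**The upper bounds of Theorem 1(i).** The set $\Gamma\cup\partial\Omega$ is $h$-thick. Put a fixed $r/2$-dense set of tokens on each cell and on $\partial\Omega$. The least score of a head is a minimum over cells, hence a pool of $O(\log(1/r))$ bits. It identifies a lattice point within $r$ of $\xi_S$, where the model evaluates $g$. The two head counts give the two bounds.

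### A.3 Upper Bounds for Slip Walls

**Every geometry.** Number the cells by nonzero residues modulo a prime $p=O(h^{-3})$ with $p>N$. Pool the number of cells and the first $N$ power sums of their labels modulo $p$. Newton's identities recover $\Gamma$, at cost $O(N\Lambda)$.

**A lattice walk.** Divide $\Omega$ into cubes of side $\delta=h/m$, called sites. Join two sites if they share a face that is not part of a wall. At each step, the walk picks one of six directions uniformly and stays put if there is no edge. It starts at a site $x_\delta$ containing $x_q$ and stops in the first or last layer of sites. Let $u_\delta$ be the probability of stopping in the first layer, as a function of the starting site.

We use two facts about harmonic functions on a ball of $\mathbb Z^3$ of radius $n$ (Lawler, 1991, Section 1.7). On the concentric ball of radius $n/2$, their increments are at most $C/n$ times their supremum norm. If they are nonnegative, their values there are comparable up to a constant factor (Harnack's inequality).

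**Lemma 2.** *For each geometry, $u_\delta(x_\delta)\to u(x_q)$ as $m\to\infty$.*

*Proof.* The function $u_\delta$ minimizes $E_\delta(v)=\delta\sum_{\text{edges }ij}(v_i-v_j)^2$ with end values $1$ and $0$. Admissible functions that are constant near the two ends are dense among all admissible functions. The cube averages of such a $v$ have $E_\delta\le E(v)$, by Jensen's inequality along each edge. Hence $\limsup E_\delta(u_\delta)\le E(u)$.

Regard $u_\delta$ as constant on cubes, and extend it by $1$ and $0$ beyond the ends. Take any subsequence along which it and its difference quotients across edges converge weakly in $L^2$. Summation by parts against test functions supported off the walls shows that the limit is admissible. By lower semicontinuity, its energy is at most $E(u)$. It therefore equals $u$ near $x_q$. The increment bound turns weak convergence into uniform convergence there. ∎

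There are finitely many geometries, so one $m$ makes the error at most $\varepsilon/2$ for all of them.

**Lemma 3.** *For each $f\in\Gamma$, the walk visits a site adjacent to $f$ with probability at most $Ch$, uniformly in large $m$.*

*Proof.* Let $\psi$ be this probability as a function of the starting site. It minimizes $\sum_{\text{edges}}(\psi_i-\psi_j)^2$ among functions equal to $1$ next to $f$ and $0$ on the end layers. A test function that decays linearly over distance $h$ bounds this minimum by $Cm^3m^{-2}=Cm$.

The minimum equals the total current into the two end layers, and both currents are nonnegative. So the current through each cross-section near the outlet is at most $Cm$. The layer of $x_\delta$ is fewer than $1/\delta$ steps from the outlet, so $\psi$ sums to at most $Cm/\delta$ over its $\delta^{-2}$ sites. The mean of $\psi$ there is at most $Cm\delta=Ch$. Reflect $\psi$ evenly across the sides of the duct and apply Harnack's inequality. ∎

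**Simulation.** Fix the walk's random sequence of directions, and let $S\subset\Gamma$ be the walls found so far. Compute the trajectory with $S$ as the only walls. It stops almost surely, because the outlet is reachable. Rank the cells that it crosses by their first crossing. One minimum pool of $O(\Lambda)$ bits returns the first of these cells that belongs to $\Gamma$, or reports that none does.

If none does, the trajectory is the true one. Otherwise it agrees with the true walk up to that crossing. The true walk then touches the returned cell, which is not in $S$, and we add it to $S$.

By Lemma 3, the expected number of pools is at most $1+CNh\le CA/h$. Average the outcomes of $C\varepsilon^{-2}$ independent walks, which is accurate to $\varepsilon/2$ with probability at least $5/6$. Abort if the number of pools exceeds six times the bound on its mean. This gives $\mathcal C_{\rm avg}\le C\varepsilon^{-2}A\Lambda/h$. ∎

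### A.4 Pools as Messages

Suppose that some cells are fixed and the others are divided among $k$ players, each of whom decides which of their own cells are present. The players can run a model of cost $D$ by announcing their partial results for each pool. This takes at most $kD$ bits, so there are at most $2^{kD}$ transcripts.

**Lemma 4 (Mixing).** *If several inputs have the same transcript, then so does any input in which each player takes their part from one of them.*

*Proof.* Use induction over the pools. The transcript so far determines the next pool, and each announcement depends only on that pool and on the player's own cells. ∎

We also use the disjointness theorem (Kalyanasundaram and Schnitger, 1992; Razborov, 1992). Two players with shared randomness must exchange at least $cn$ bits to decide, with error probability at most $1/3$ on each input, whether their subsets of $\{1,\dots,n\}$ intersect.

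### A.5 The Lower Bound for Dirichlet Walls

Let $k$ be a perfect square, fixed below, and let $m=\lfloor1/(kh)\rfloor$. In $[\frac14,\frac34]^3$, place $m$ cubes of side $\sigma=m^{-1/3}/8$ on a lattice of spacing $2\sigma$.

In each cube choose $q=1/h$ *patches* at mutual distance at least $kh$, each a horizontal square of $k$ cells. There is room for $ck^{-2}h^{-2}$ such patches, which is enough for small $h$. Player $j$ owns the $j$th cell of every patch. Given a word $a\in\{1,\dots,q\}^m$, a player inserts their cell of patch $a_i$ in cube $i$, for each $i$. The total area is $kmh^2\le h$.

**Equal words.** If all players hold the same word, $\Gamma$ consists of $m$ full patches. Each lies in a ball of radius $\sqrt k\,h$ whose center is at distance at least $1$ from $x_q$. A union bound on hitting probabilities gives

$$
u(x_q)\le m\sqrt k\,h\le k^{-1/2}.
$$

**Distant words.** Suppose that any two of the $k$ words agree in fewer than $m/k$ places. Then at least $km-\binom k2m/k\ge km/2$ patches are occupied. Choose one present cell in each, and let $\nu$ spread unit mass uniformly on every chosen cell.

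At a point of a chosen cell, the potential $\int|x-y|^{-1}d\nu(y)$ has three parts:

- the cell itself contributes at most $C/h$;
- the other cells of its cube contribute at most $k/(kh)=1/h$;
- the other cubes contribute at most $Ckm^{2/3}/\sigma\le C/h$.

So the potential is at most $C_0/h$ on the support of $\nu$, with $C_0$ independent of $k$.

Let $G(x,y)\le|x-y|^{-1}$ be the Green function of $\Omega$. It satisfies $G(x_q,y)\ge c$ on $[\frac14,\frac34]^3$. On that cube $g\ge\frac14$, so the maximum principle gives

$$
u(x_q)\ge\frac{h}{4C_0}\int G(x_q,y)\,d\nu(y)\ge c\,kmh\ge c_1,
$$

with $c_1>0$ independent of $k$. Fix $k$ with $k^{-1/2}\le c_1/2$, and require $\varepsilon_0<c_1/4$.

**Counting.** At most $2^mq^{m-m/k}$ words agree with a given word in $m/k$ or more places. Greedy selection therefore gives at least $2^{-m}q^{m/k}$ pairwise distant words.

Give each of these words in turn to all players. If $k$ of them produced the same transcript, Lemma 4 would give the same output on equal words and on distant words. This contradicts accuracy. Hence

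$$
k\,2^{kD}\ge2^{-m}q^{m/k},
$$

which gives $D\ge c\Lambda/h$ for small $h$. ∎

### A.6 Lower Bounds for Slip Walls

Use the heat exchanger of Section 5, and note that $w\ge3h\Lambda^2$. Let $s$ be a power of two with $Ph\le s^2<4Ph$. Divide every layer of valves into $s\times s$ *tiles*. There are $T=P/s^2>1/(4h)$ tiles in all, each with $n=(s/h)^2\ge P/h$ valves.

**Lemma 5.** *If no valve is open, then $u(x_q)=0$. If at least a quarter of the tiles contain an open valve, then $u(x_q)\ge c_2$, for an absolute $c_2>0$.*

*Proof.* In the first case the inlet and outlet lie in different components.

In the second case, take a tile with an open valve $V$. Let $Z^-$ be the $s\times s\times w$ column of the odd channel below the tile. Let $Z^+$ be the $s\times s\times(w-h)$ column of the even channel above it. Both have volume at least $h/4$. Writing $\langle u\rangle$ for a mean, we claim that

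$$
|\langle u\rangle_{Z^-}-\langle u\rangle_{Z^+}|^2\le\frac Ch\int_{Z^-\cup V\cup Z^+}|\nabla u|^2.\tag{4}
$$

Let $Z$ be either column and put $t=\min(s,w/2)$. For $\rho=h,2h,\dots,s$, let $Q_\rho\subset Z$ be the box of height $\min(\rho,t)$ whose base is the dyadic $\rho$-square containing the valve's opening. It is convex and has diameter at most $2\rho$. For $\rho>h$, the box $Q_{\rho/2}$ fills at least an eighth of it. The Poincaré inequality gives

$$
|\langle u\rangle_{Q_\rho}-\langle u\rangle_{Q_{\rho/2}}|\le C\min(\rho,t)^{-1/2}\|\nabla u\|_{L^2(Z)}.
$$

These coefficients sum to at most $C(h^{-1/2}+\Lambda w^{-1/2})\le Ch^{-1/2}$.

Three further comparisons follow by integrating $\partial_3u$ along vertical lines and applying Cauchy–Schwarz:

- the two openings of $V$, with coefficient $h^{-1/2}$;
- an opening and its box $Q_h$, with coefficient $h^{-1/2}$;
- the box $Q_s$ and its column, with coefficient $\sqrt w/s\le h^{-1/2}$.

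Adding all the comparisons proves (4).

Now write $1=(1-\langle u\rangle_{Z^-})+(\langle u\rangle_{Z^-}-\langle u\rangle_{Z^+})+\langle u\rangle_{Z^+}$. By (4) and Jensen's inequality,

$$
ch\le\int_{Z^-}(1-u)^2+\int_{Z^-\cup V\cup Z^+}|\nabla u|^2+\int_{Z^+}u^2.\tag{5}
$$

Sum this over the tiles with an open valve. There are at least $1/(16h)$ of them, and their regions are disjoint.

Each point of a column $Z^-$ is joined to the inlet by a wall-free segment parallel to the $x_1$ axis. Each point of a column $Z^+$ is joined to the outlet in the same way. Integration along these segments bounds the first and third sums by $4E(u)$ each. Hence $E(u)\ge c$.

Finally, let $v=\min(1,4(2-x_1))$. Minimality gives $E(u)=\int\nabla u\cdot\nabla v$, which is four times the mean of $u$ on the section $x_1=\frac74$. Even reflection across the sides makes $u$ a nonnegative harmonic function on the slab $1<x_1<2$. Harnack's inequality gives $u(x_q)\ge cE(u)$. ∎

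Require $\varepsilon_0<c_2/2$. The first player removes the lower lids of a set $a$ of valves, and the second removes the upper lids of a set $b$. The open valves are $a\cap b$.

**Most geometries.** Given an instance of disjointness on $n$ elements, the players repeat it in every tile. Either no valve is open or every tile has an open valve. By Lemma 5, an accurate random model decides which. Hence $2\mathcal C_{\rm avg}\ge cn\ge cA/h$.

**Every geometry.** The $2^{nT}$ inputs $(a,a^c)$ have no open valve. Suppose that a model has cost $D<nT/8$. Then more than $2^{3nT/4}$ of these inputs share a transcript.

At most $2^T2^{nT/2}\le2^{3nT/4}$ sets agree with a given set on at least half the tiles. So two sets $a,a'$ with the same transcript differ on more than half the tiles. After exchanging them if necessary, $a\setminus a'$ meets at least a quarter of the tiles.

By Lemma 4, the inputs $(a,a^c)$ and $(a,a'^c)$ have the same output. By Lemma 5, their solutions differ by at least $c_2$. Hence $\mathcal C_{\rm all}\ge nT/8=P/(8h^2)$. This completes the proof of Theorem 1. ∎

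**Proof of Proposition 1.** Take $P=1$ and omit the valve walls perpendicular to $x_2$. The valves become $1/h$ tubes of size $h\times1\times h$, and the geometry has at most $6/h$ strips. Use tiles of size $s\times1$, where $s$ is a power of two in $[\Lambda^{-2},2\Lambda^{-2})$.

Repeat the proof of Lemma 5 with boxes $Q_\rho$ of size $\rho\times1\times\rho$. Apply the planar Poincaré inequality to the $x_2$-average of $u$. Each successive difference of means is then at most $C\|\nabla u\|_{L^2(Z)}$, and there are at most $\Lambda$ of them. The three vertical comparisons have coefficients at most $1$, $1$, and $s^{-1/2}\le\Lambda$. Each column has volume at least $\Lambda^{-2}/4$.

So (4) and (5) hold with $\Lambda^{-2}$ in place of $h$. If every tile has an open tube, summing over the $1/s>\Lambda^2/2$ tiles gives $u(x_q)\ge c$. Disjointness on the $s/h\ge cN/\log^2N$ tubes of a tile completes the proof, after decreasing $\varepsilon_0$ if necessary. ∎

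### A.7 Proof of Corollary 1

The boundary point closest to $x_q$ is always the center of the outlet. Two-sided walls contribute nothing to the winding number. The query's distance and direction features are therefore the same for every geometry.

*(i)* By induction over the blocks, each token state is a function of its own cell and of earlier sums. A block uses $O(MH)$ scalar sums or maxima over tokens, for its prototypes, anchors, slice states, and the boundary read at $x_q$. The scales and the output head use $O(MH)$ more. Each is a pool of $O(b+\Lambda)$ bits, so the cost is $O(RMH(b+\Lambda))$.

*(ii)* The areas, the length unit, and the principal frame are determined by moments of order at most three. On the grid, these reduce to $O(1)$ integer sums of $O(\Lambda)$ bits. The extent of the boundary in that frame takes $O(1)$ minimum pools. These data fix the Morton order of all possible cells, with ties broken by a fixed numbering.

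All cells have equal area, so the ranks of the drawn tokens are then known. Each drawn token is found by binary search, with $O(\Lambda)$ counting pools of $O(\Lambda)$ bits. The rest of the forward pass, including the tree, depends only on these tokens and the quantities already pooled. The cost is $O(B\Lambda^2)$.

In both cases Theorem 1 gives the claim. ∎
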